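# The spread of an epidemic among best-responding agents: prescribed phase diagrams and a threshold at immunity one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmakar, Podder, Roy and Sadhukhan introduced an epidemic model in which randomly chosen agents adjust their social activity by best responses. They found its limiting distribution on the complete graph for most values of the common initial action $a$ and the common immunity $\tau$. We show how little of that picture survives on other unweighted graphs. On the region $0<a<2\tau<1$, every weakly continuous family of distributions on $[0,1]$, indexed by $(a,\tau)$, is the limit law of the final infected fraction along a single sequence of graphs. Within a neighbourhood of any point with $0<a<1$ and $0<\tau<1/2$, the parameters at which almost everybody is infected can form any relatively closed set. In these examples the initially infected agent has at most $\log n$ neighbours among the $n$ agents. The bound $1/2$ is sharp: for $a>0$ and $\tau>1/2$, on every unweighted graph, the expected number of new infections is at most $C(a,\tau)$ times that agent's degree.

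**Key words.** game theoretic model; spread of an epidemic; non-monotonicity; contagion threshold.

## 1. Introduction

### 1.1. Overview of the paper

This paper asks what can be predicted about an epidemic among self-interested agents when the contact network is unknown. We work with the *stochastic virus spread process* (SVSP) of Karmakar, Podder, Roy and Sadhukhan [5]. Each of $n$ agents has an *action* in $[0,1]$, which measures her social activity. In each epoch, a uniformly chosen agent replaces her action by a best response. Every agent whose action times her viral exposure exceeds her immunity then becomes infected.

The process is defined in [5] on any weighted graph, but its limiting distributions are computed under three assumptions:

1. initially only agent 1 is infected, and all agents have the same action $a$;
2. all agents have the same immunity $\tau$;
3. the graph is complete, with equal weights.

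The answers have a simple structure. For example, if $0<a\le\tau$ and $\tau\ge 1/(n-1)$, each final size from 2 up to a cutoff has probability $1/n$, the remaining mass is at 1, and the cutoff does not increase with $\tau$ [5, Theorem 3.6]. One would hope to extend some of this to other networks, if only the conclusion that more immunity means a smaller epidemic.

We keep the first two assumptions and allow any unweighted graph. For $0<a<2\tau<1$, we show that both the law of the infected fraction and its dependence on $(a,\tau)$ can be prescribed in any continuous way. For the remaining parameters with $0<a<1$ and $\tau<1/2$, we prescribe deterministic limits locally. In particular, raising everybody's immunity can turn a negligible outbreak into one that reaches almost everybody. For $a>0$ and $\tau>1/2$, we prove a containment bound valid on all unweighted graphs.

The examples exploit a feature of the best response in [5]. An agent who moves *after* the infection has reached her neighbours adapts to it exactly, and is safe unless her exposure rises again. An agent who moved *before* it arrived has resumed full activity and is caught. A long line of agents therefore stops an early wave forever, but lets a late wave through. This lets one infection prevent another.

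### 1.2. A brief review of pertinent literature

If all actions are frozen at 1, the SVSP becomes the usual threshold contagion. Morris [7] showed, by counting the edges that leave the infected set, that the contagion threshold of a network is at most $1/2$. That count is not monotone in the SVSP, and weighting it by the actions does not repair this, because agents raise their actions over time. Our containment bound extends Morris's by charging these increases to increasing subsequences of a random permutation. For those we use the classical first moment estimate (see [4]).

Behavioural responses are known to make partial protection backfire in some economic models [6, 8], and failures of monotonicity in SIR models are exhibited in [2]. The work closest in spirit to our examples concerns competing growth. Deijfen and Häggström [3] built graphs on which the two-type Richardson model has non-monotone coexistence regions. Candellero and Stauffer [1] built a graph on which survival in first passage percolation in a hostile environment is not monotone in the density of hostile seeds. We borrow from these papers the idea of a race between two routes. Here there is only one infection, and we prescribe its whole limiting law as a function of two parameters.

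Assembling logic gates from threshold elements is a standard device, and the compactness argument in Lemma A.9 is the one from the lattice form of the Stone–Weierstrass theorem. We are not aware of published results on the limiting distribution of the SVSP beyond the complete graph.

### 1.3. Organization of the paper

The model and some basic observations appear in §2. The results are stated and discussed in §3, and §4 lists what remains open. Appendix A builds the components of our graphs, Appendix B assembles them, and Appendix C proves the containment bound.

## 2. Formal description of the model

Let $G$ be a simple graph on $N=\{1,\dots,n\}$, and let $d_j$ be the degree of agent $j$. A *state* $S$ consists of an infected set $I(S)$ and actions $a_j(S)\in[0,1]$. Agents outside $I(S)$ are *healthy*. We call a set healthy, or infected, when all its members are.

Let $A_j(S)$ and $H_j(S)$ be the sums of the actions of the infected and the healthy neighbours of $j$, respectively. Her *exposure* is
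$$r_j(S)=\frac{A_j(S)}{A_j(S)+H_j(S)},$$
with $0/0=0$.

Fix $a\in(0,1]$ and $\tau\in(0,1)$. In $S_0$, only agent 1 is infected and all actions equal $a$. In epoch $t\ge0$, an independently and uniformly chosen agent $v_t=j$ *moves*, that is, she adopts her best response. By [5, Lemma 2.1], this is
$$b_j(S_t)=\begin{cases}1&\text{if } j\in I(S_t),\\ \tau/\max\{\tau,r_j(S_t)\}&\text{otherwise.}\end{cases}$$
Call the resulting state $\hat S_t$. The state $S_{t+1}$ is obtained by infecting every $i$ with $a_i(\hat S_t)r_i(\hat S_t)>\tau$. We write $I(S_\infty)=\bigcup_t I(S_t)$. As in [5], $N_1$ is the set of agents who move before agent 1 first does.

We generate the sequence $(v_t)$ by giving the agents independent Poisson clocks of rate 1. The word *time* refers to these clocks, so each ring is one epoch. Let $\xi_j$ be the time of the first move of $j$, and put $U=1-e^{-\xi_1}$. Then $U$ is uniform on $[0,1]$ and, given $U$, the variable $|N_1|$ is binomial with parameters $n-1$ and $U$.

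The following facts are immediate from the definitions.

**Observation 2.1.** Every action is at least $\min\{a,\tau\}$. An agent $j\ne1$ whose exposure has not yet exceeded $\tau$ is healthy. Her action is $a$ if she has not moved, and 1 if she has.

**Observation 2.2.** Suppose a healthy agent $j$ moves at exposure $r$. Until her next move, she becomes infected precisely when $r_j(\hat S_t)$ first exceeds $\max\{r,\tau\}$.

**Observation 2.3.** Call a healthy agent $j$ *at risk* in $S_t$ if $a_j(S_t)r_j(S_t)>\tau$. For $t\ge1$, this requires her to have a neighbour in $I(S_t)\setminus I(S_{t-1})$. An agent lowers her action only if she moves while at risk.

## 3. Main Results

For $0<\theta\le1/2$, let
$$\Delta_\theta=\{(a,\tau): 0<a<1,\ a\theta<\tau<\theta\}.$$
These open triangles cover $(0,1)\times(0,1/2)$. The triangle $\Delta_{1/2}$ is the region $0<a<2\tau<1$.

### 3.1. Results when $\tau<1/2$

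In [5, Theorem 3.6], the final size is a particular function of $(a,\tau,|N_1|)$. Our first theorem says that, after rescaling and up to a small error, any continuous function can take its place.

**Theorem 3.1.** *Let $K\subset\Delta_{1/2}$ be compact, let $F:K\times[0,1]\to[0,1]$ be continuous, and let $\varepsilon>0$. There is a constant $D$ such that, for every sufficiently large $n$, some connected graph on $N$ has $d_1\le D$, has maximum degree at most $3\sqrt n$, and satisfies*
$$\mathbb P\left(\left|\frac{|I(S_\infty)|}{n}-F\Big(a,\tau,\frac{|N_1|}{n}\Big)\right|>\varepsilon\right)\le\varepsilon\qquad\text{for all }(a,\tau)\in K.$$

**Theorem 3.2.** *Let $0<\theta\le1/2$. The conclusion of Theorem 3.1 holds for every compact $K\subset\Delta_\theta$, provided that $F$ does not depend on its third argument.*

One graph serves all $(a,\tau)\in K$ at once. Letting the error tend to zero gives exact limits.

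**Corollary 3.3.** *In each of the following cases there are connected graphs $G_n$ on $n$ agents, with $d_1\le\log n$ for large $n$, that have the stated property.*

*(i) Let $\nu_{a,\tau}$ be probability measures on $[0,1]$ depending weakly continuously on $(a,\tau)\in\Delta_{1/2}$. Then $|I(S_\infty)|/n$ converges in distribution to $\nu_{a,\tau}$ for every $(a,\tau)\in\Delta_{1/2}$.*

*(ii) Let $0<\theta\le1/2$, and let $E$ be a relatively closed subset of $\Delta_\theta$. Then $|I(S_\infty)|/n$ converges in probability to 1 for $(a,\tau)\in E$, and to 0 for $(a,\tau)\in\Delta_\theta\setminus E$.*

These three statements are proved in Appendix B.

To illustrate (ii), take $\theta=1/2$ and $a=0.1$. There are networks on which, with high probability, immunity $0.06$ confines the disease to a vanishing fraction of the agents, while immunity $0.49$ lets it reach almost all of them. There are others on which, for $\tau\in(0.05,0.5)$, almost everybody is infected exactly when $\tau$ lies in a given Cantor set. Stricter initial distancing, meaning smaller $a$, can likewise be what causes the large outbreak.

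### 3.2. Results when $\tau>1/2$

**Theorem 3.4.** *Let $0<a\le1$ and $1/2<\tau<1$. There is a finite constant $C(a,\tau)$ such that, on every simple graph,*
$$\mathbb E|I(S_\infty)|\le 1+C(a,\tau)\,d_1.$$

Appendix C contains the proof. Nothing is assumed about the degrees of the other agents.

Taking $F\equiv1$ in Theorem 3.2 shows that this bound fails whenever $0<a<1$ and $\tau<1/2$. Conversely, Theorem 3.4 shows that Theorems 3.1 and 3.2 cannot be extended to any point with $a>0$ and $\tau>1/2$. Thus $1/2$ is the exact threshold for every $a\in(0,1)$.

## 4. Conclusion

The near-uniform laws and the monotonicity in $\tau$ found in [5] depend on the network. For $0<a<2\tau<1$, every continuous family of limit laws occurs, so results about the shape of the law need hypotheses on the graph. For $a>0$ and $\tau>1/2$, a first patient of small degree is enough to guarantee containment.

We have not treated the lines $\tau=1/2$ and $a=0$. We have not determined the largest parameter sets on which a single graph can realize every phase diagram, or whether random limits can be prescribed when $a\ge2\tau$. Finally, our graphs are very large and irregular. It would be interesting to know whether monotonicity in $\tau$ holds on lattices.

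## Appendix A. A few important lemmas

Fix $\theta\le1/2$ and a nonempty compact set $K\subset\Delta_\theta$. Choose a rational $\lambda<1/2$ with $a\lambda<\tau<\lambda$ on $K$, and put $\alpha=\min_K\min\{a,\tau\}$. Choose an integer $w$ such that
$$w/\lambda\in\mathbb N,\qquad \frac{w-1}{2w+2}>\lambda,\qquad \frac{w-1}{w}\lambda>\tau\ \text{ on }K.\tag{A.1}$$
Then choose an integer $W$ with $W\ge w/\alpha^2$ and $W/(2W+w)\ge\lambda$.

### A.1. Routes, junctions and filters

To *join* two sets is to insert all edges between them. A *block* is a set of agents with identical neighbourhoods, and hence equal exposures. A *chain* is a sequence of blocks in which consecutive blocks are joined.

A chain $B_1,\dots,B_k$ is a *route fed by* a set $B_0$ if $B_0$ is joined to $B_1$ and $|B_{i-1}|\ge\lambda d_j$ for all $i\ge1$ and $j\in B_i$. Since $\lambda>\tau$, we have the following.

**Observation A.1.** If $B_0$ is infected, and all agents of $B_0,\dots,B_k$ have action 1 from now on, then $B_k$ is infected within $k$ epochs.

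A *ramp* is a chain with block sizes $w,w+1,\dots,W$. A *junction* consists of one or two ramps whose last blocks are joined to a block of size $w$, the *outlet*. Whenever a junction is used:

- the first block of each ramp is joined to $w$ further agents, its *feed*;
- the outlet is joined to $w$ further agents;
- no other edges meet the junction.

By the choice of $w$ and $W$, each ramp followed by the outlet is a route fed by its feed.

**Observation A.2.** While its feeds are healthy, a junction is healthy and none of its agents has exposure above $\tau$. Indeed, by induction on the epochs, the ramps have exposure 0 and the outlet has exposure at most $w/(\alpha W)\le\tau$. Thus infection cannot enter a junction through its outlet.

A *strand* of length $L$ is a chain
$$Y_0,\ \{z_1\},\ Y_1,\ \{z_2\},\ \dots,\ \{z_L\},\ Y_L$$
with $|Y_i|=w$, in which each *valve* $z_i$ also has $w/\lambda-2w$ pendant neighbours. Valves therefore have degree $w/\lambda$.

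A *filter* consists of $w$ strands sharing the block $Y_L$. This block is always the first block of a ramp, whose feed is the set of the $w$ last valves. In each strand, $\{z_1\},Y_1,\dots,\{z_L\}$ is a route fed by $Y_0$. The agents *beyond* a valve are her pendant neighbours, the later part of her strand, and the junctions that follow it.

### A.2. Switches

A *switch* is a finite connected graph $M$ that contains agent 1 and ends in a junction. The outlet of that junction is the *outlet of $M$*. A *host* of $M$ is any graph obtained by adding new agents, joining the outlet to exactly $w$ of them, and inserting arbitrary edges among the new agents and agent 1. Let $M^+$ consist of $M$ and these $w$ agents.

Given a switch $M$ and an integer $s'$, let $Q$ be the event that both of the following hold:

- $v_0\notin M^+$, and $v_t\notin M^+$ whenever $I(S_t)\setminus I(S_{t-1})$ meets $M^+$;
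- each time interval $[k,k+1]$, for $k=0,\dots,s'-1$, contains more than $|M|$ epochs.

**Lemma A.3.** *As the size $n$ of the host tends to infinity, $\mathbb P(Q)\to1$, uniformly in the host and in $(a,\tau)$. On $Q$, no agent of $M$ is at risk when an agent of $M$ moves, and actions in $M$ never decrease.*

*Proof.* The first condition restricts at most $|M^+|$ epochs, each identified before its mover is drawn. It therefore fails with probability at most $|M^+|^2/n$. The second concerns finitely many Poisson variables of mean $n$. The rest follows from Observation 2.3. ∎

A block is *primed* if all its members move before its exposure has ever exceeded $\tau$. On $Q$, a primed block of $M$ keeps action 1 thereafter. Hence it is either infected all in one epoch or stays healthy forever.

Put $\Omega=K\times[0,1]$ and $\omega=(a,\tau,U)$. Call a pair $(X^+,X^-)$ of closed subsets of $\Omega$ *separable* if, for all $s,\eta>0$, there are a switch $M$ and integers $s',n_0$ with the following property. In every host with at least $n_0$ agents, and for every $(a,\tau)\in K$, the following all hold with probability at least $1-\eta$:

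- **(S1)** the outlet is healthy at time $s$;
- **(S2)** if $\omega\in X^+$, then at time $s'$ the outlet is infected and its members have action 1;
- **(S3)** if $\omega\in X^-$, then the outlet stays healthy forever.

We call $[s,s']$ the *window* of the switch and $\eta$ its *error*. Since $n_0$ is chosen last, Lemma A.3 allows us to work on $Q$ in all the proofs below.

### A.3. Measuring the parameters

Define on $\Omega$ the functions
$$\rho(a,\tau,y)=\frac{a\tau}{1-\tau},\qquad \psi(a,\tau,y)=\frac{(a+(1-a)y)\,\tau}{1-\tau}.$$

**Lemma A.4.** *For $0<\beta<\beta'$, the pair $(\{\rho\le\beta\},\{\rho\ge\beta'\})$ is separable. In particular, since $\rho<1$, the pair $(\Omega,\emptyset)$ is separable.*

*Proof.* Fix positive integers $b,c$ with
$$\beta c+w\le b\le\beta'c.\tag{A.2}$$
Let $T$ be a large integer, and put $L=T^6$ and $u=3\log T\ge s$.

Take $2^{T^2}$ filters of length $L$, and modify every strand in two ways. The block $Y_0$ now has $b$ members and is joined to agent 1. The valve $z_1$ now has $c$ pendant neighbours, called her *ballast*.

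Connect the filters through a complete binary tree of two-ramp junctions with $T^2$ levels. The filters feed the bottom junctions, and each outlet feeds a ramp of its parent. The outlet of the root is the outlet of $M$. Put $s'=T+3$.

**Step 1: (S3).** Let $\rho\ge\beta'$. Consider the first epoch that infects an agent of $M$ outside the blocks $Y_0$. By Observation A.2, this agent is a valve $z_1$. Her ballast is healthy and has actions at least $a$, so her exposure is at most $b/(b+ac)$. This is at most $\tau$, because $b\le\rho c$. Hence there is no such epoch.

**Step 2: (S1).** For even $i<L$, call $z_i$ *shut* if $\xi_{z_i}>u$ and all her neighbours outside $Y_{i-1}$ move before any member of $Y_{i-1}$ does. These events are independent. Each has probability $\gamma T^{-3}$, where $\gamma=\binom{w/\lambda}{w}^{-1}$. The probability that some strand has no shut valve is at most
$$w\,2^{T^2}(1-\gamma T^{-3})^{\lfloor(L-1)/2\rfloor},$$
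which tends to 0 as $T\to\infty$.

Select a shut valve in every strand. Consider the first epoch that infects a selected valve or an agent beyond one. By Observation A.2, it infects a selected valve $z_i$. Until then, her neighbours outside $Y_{i-1}$ have had exposure 0, so their actions are $a$ or 1.

Either all of $Y_{i-1}$ still has action $a$, or all her other neighbours have action 1. In both cases her exposure is at most $\lambda$. Since $a\lambda<\tau$, she must have moved, so the time exceeds $u$. Thus, up to time $u$, all junctions are healthy and have exposures at most $\tau$.

**Step 3: a good filter.** The *head* of a strand consists of its ballast and the blocks
$$P_0=Y_0,\qquad P_1=\{z_1\},\qquad P_2=Y_1,\qquad P_3=\{z_2\}.$$
Call a filter *good* if each of its strands satisfies the following.

- **(G1)** No agent of the head moves before time $T$, with one exception: if $a\le2\tau$, each member of $Y_0$ makes exactly one such move, and makes it before time $1/T$.
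- **(G2)** The moves of the head during $[T,T+1]$ are exactly these: one move by each member of $P_3,P_2,P_1,P_0,P_1,P_2,P_3$, in this order.
- **(G3)** Every other agent of the strand outside $Y_L$ moves before time $T$.

The size of a head does not depend on $T$, and (G3) has probability tending to 1. So, for large $T$, a filter is good with probability at least $e^{-C_0T}$, where $C_0$ depends only on $w,b,c$. These events are independent of each other and of the clocks in the junctions. With probability tending to 1, therefore:

- some filter is good;
- the $O(T^2)$ agents on the route from the block $Y_L$ of the first good filter to the outlet of $M$, including $Y_L$, all move before time $u$;
- $1/T<\xi_1<T-1$.

By Step 2, the blocks of this route are primed. By Observation A.1, (S2) follows if $Y_L$ is infected by time $T+2$. Suppose instead that it is still healthy then, and consider any strand of the good filter.

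We first check that, at time $T$, the block $Y_0$ is infected and has action less than 1. If $a>2\tau$, it has exposure $1/2$ in epoch 0 and is infected with action $a$. If $a\le2\tau$, its exposure equals $1/2$ until time $\xi_1$, so its members stay healthy and move to action $2\tau<1$. At time $\xi_1$ their exposure rises to $1/(1+a)$, which infects them.

**Step 4: the release.** Look at the state just before the first move of $z_2$. So far $Y_1$ has had action $a$. As in Step 2, $z_2$ has had exposure at most $\lambda$ and is healthy. By (G3), the agents of the strand beyond her have action 1. The members of $Y_1$ are either all infected or all healthy.

Let $k\le2$ be the largest index for which $P_k$ is infected. Its action is less than 1, and by Lemma A.3 nobody in $M$ is at risk.

The moves of $P_3,\dots,P_{k+1}$ can only raise the actions of healthy agents, so these blocks stay healthy during them. The blocks $P_i$ with $i>k+1$ have exposure 0 and choose action 1. The members of $P_{k+1}$ move at some exposure $r<1$.

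Next, $P_k$ raises its action to 1. Unless $P_{k+1}$ is infected along the way, its exposure rises strictly above $r$, to
$$\frac{b}{b+w+ac},\qquad \frac12,\qquad\text{or}\qquad\lambda,$$
for $k=0,1,2$ respectively. Each of these exceeds $\tau$. For the first, this follows from (A.2), $\rho\le\beta$ and $\tau<1/2$. By Observation 2.2, $P_{k+1}$ is infected. It moves again in (G2) and takes action 1.

The rest of the strand, up to $z_L$, is a route fed by $P_{k+1}$ on which all actions equal 1. This holds in every strand of the filter. Hence all the last valves, and then $Y_L$, are infected by time $T+2$, a contradiction. ∎

**Lemma A.5.** *If $K\subset\Delta_{1/2}$ and $0<\beta<\beta'$, then $(\{\psi\le\beta\},\{\psi\ge\beta'\})$ is separable.*

*Proof.* Use the previous construction, but let all the valves $z_1$ share one ballast block $Z$ of size $c$, which belongs to no head or strand. Join $Z$ also to a new block $Z'$ whose size is at least $\alpha^{-2}$ times the number of strands. As in Observation A.2, $Z\cup Z'$ stays healthy and has exposures at most $\tau$.

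Let $\zeta$ be the total action of $Z$ at time $\xi_1$. By Observation 2.1, given $U$, it is a sum of $c$ independent variables in $[0,1]$ of mean $a+(1-a)U$. Take $b=\lfloor c(\beta+\beta')/2\rfloor$. By Chebyshev's inequality, we can fix $c$, independently of $T$ and $(a,\tau)$, so that with probability at least $1-\eta/2$,
$$\psi\ge\beta'\ \Rightarrow\ b\le\frac{\tau\zeta}{1-\tau},\qquad\quad \psi\le\beta\ \Rightarrow\ b-1\ge w+\frac{\tau\zeta}{1-\tau}.\tag{A.3}$$

Before time $\xi_1$, the exposure of each $Y_0$ starts at $1/2$ and does not increase. Since $a<2\tau$, no new agent of $M$ is infected before that time. Afterwards the total action of $Z$ is at least $\zeta$. So if $\psi\ge\beta'$, Step 1 applies with the bound $b/(b+\zeta)\le\tau$, and gives (S3). Step 2 is unchanged and gives (S1).

For (S2), let $\psi\le\beta$, and condition on the clocks of agent 1 and of $Z$. With probability tending to 1, we have $1/T<\xi_1<T-1$ and no member of $Z$ moves during $J=(\xi_1,\xi_1+1/T)$. By (A.3),
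$$r^*:=\frac{b-1+2\tau}{b-1+2\tau+aw+\zeta}>\tau.$$
Alter (G1) by prescribing these additional moves during $J$. First, all but one member of $Y_0$ move. Then, only if $ar^*\le\tau$, the valve $z_1$ moves, followed by the remaining member of $Y_0$. Conditionally, the filters are still good independently, each with probability at least $e^{-C_0T}$ for a suitable $C_0$. So we can select a good filter as in Step 3.

As before, $Y_0$ is infected at time $\xi_1$ with action $2\tau$. Its next $b-1$ moves raise the exposure of $z_1$ to $r^*$, unless she is infected sooner. If $ar^*>\tau$, she is infected with action $a$. Otherwise she is still healthy, moves to action $\tau/r^*<1$, and is infected by the last prescribed move.

In either case, at time $T$ she is infected and has action less than 1. Step 4 now applies with $k\ge1$, where the ballast plays no role. ∎

**Lemma A.6.** *For $0<\beta<\beta'<1$, the pair $(\{\tau\le\beta\},\{\tau\ge\beta'\})$ is separable.*

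*Proof.* Choose integers $q,q'>w$ with $\beta<q/(q+q')<\beta'$. Form a chain with block sizes
$$w,\ w+1,\ \dots,\ q,\ w,\ q',\ w,$$
whose last block feeds a one-ramp junction. Let $V$ be the third block from the end of the chain.

Choose $u\ge s$ so that all these agents move before time $u$ with probability at least $1-\eta/3$. Join the first block to the outlet of a switch for $(\Omega,\emptyset)$ with window $[u,u']$ and error $\eta/3$. Outside the two exceptional events, all new blocks are primed.

The blocks before $V$ form a route, and the blocks after $V$ form a route fed by $V$. While $V$ is healthy, so is everything after it. Its exposure is then at most $q/(q+q')$, with equality once the preceding block is infected. Thus $V$ is never infected if $\tau\ge\beta'$, and the outlet is infected by time $u'+1$ if $\tau\le\beta$. ∎

### A.4. Combining switches

**Lemma A.7.** *If $(X_1^+,X_1^-)$ and $(X_2^+,X_2^-)$ are separable, so is $(X_1^+\cup X_2^+,\ X_1^-\cap X_2^-)$.*

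*Proof.* Choose $u\ge s$ so that all agents of a two-ramp junction move before time $u$ with probability at least $1-\eta/4$. Feed this junction with the outlets of switches for the two pairs. These switches share only agent 1, have errors $\eta/4$, and have windows starting at $u$. Outside the exceptional events the junction is primed, and Observations A.1 and A.2 give (S1)–(S3). ∎

The next lemma is the source of all the non-monotonicity.

**Lemma A.8.** *If $(X^+,X^-)$ is separable, so is $(X^-,X^+)$.*

*Proof.* Take an *early* switch for $(X^+,X^-)$ with window $[u,u']$, and a *late* switch for $(\Omega,\emptyset)$ with window $[u'',u''']$. They share only agent 1, have errors $\eta/8$, and feed a two-ramp junction. The outlet of this junction serves as the common block $Y_0$ of all the strands of an unmodified filter of length $L$. The filter feeds a one-ramp junction, whose outlet is the outlet of the new switch.

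**Step 1: choice of constants.** Call a valve $z_j$ *crowded* if two agents of her closed neighbourhood both make their first moves after time
$$\max\{u,\xi_{z_1},\dots,\xi_{z_{j-1}}\},$$
where $z_1,\dots,z_{j-1}$ are the earlier valves of her strand. For two given agents, this has probability at most $e^{-2u}$. By symmetry, it also has probability at most $\binom{j+1}{2}^{-1}$. So the probability that some valve is crowded is at most
$$w\binom{w/\lambda+1}{2}\sum_{j\ge1}\min\Big\{e^{-2u},\frac{2}{j(j+1)}\Big\}.$$
This bound does not depend on $L$ and tends to 0 as $u\to\infty$.

Choose, in this order, $u\ge s$, the early switch, $L$, $u''\ge u$, and the late switch, so that each of the following has probability at least $1-\eta/8$:

- no valve is crowded;
- all agents of the two-ramp junction move before time $u$;
- every strand has a valve $z_i$ with $i<L$ and $\xi_{z_i}>u'+1$;
- all agents of the filter and of the last junction move before time $u''$.

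Assume these events, and that both switches satisfy (S1)–(S3). Observation A.2 gives (S1) for the new switch.

**Step 2: $\omega\in X^-$.** The outlet of the early switch is never infected, so $Y_0$ is healthy at time $u''$. Hence the filter and both junctions are primed. By Observation A.1, the infection from the late switch reaches the new outlet by time $u'''+1$.

**Step 3: $\omega\in X^+$.** The primed block $Y_0$ is infected in a single epoch, at a time $\sigma\in[u,u'+1]$. Call an agent of the filter *idle* if she has not moved by time $\sigma$. All its other agents have action 1 from then on.

In each strand, select the first idle valve $z_i$. For $j\le i$, the time $\sigma$ is at least $\max\{u,\xi_{z_1},\dots,\xi_{z_{j-1}}\}$. Since $z_j$ is not crowded, her closed neighbourhood contains at most one idle agent. In particular, no neighbour of $z_i$ is idle.

Suppose that a selected valve, or an agent beyond one, is ever infected. Follow the process up to the first such epoch. By Observation A.2, that epoch infects a selected valve $z_i$.

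Until then, infection enters her strand only through $Y_0$. In consecutive epochs after time $\sigma$, it takes $z_1$, the non-idle part of $Y_1$, then $z_2$, and so on, up to the whole of $Y_{i-1}$. Indeed, each valve on the way has exposure at least $\lambda(w-1)/w>\tau$ when her turn comes, and each block $Y_j$ has exposure at least $1/2$. Each of these epochs follows a new infection in the switch. On $Q$, therefore, $z_i$ cannot move until $Y_{i-1}$ is infected.

All neighbours of $z_i$ have action 1 from time $\sigma$ on, and those outside $Y_{i-1}$ are healthy. So her exposure never exceeds $\lambda$, and it equals $\lambda$ whenever she moves. She cannot be infected before moving, because $a\lambda<\tau$. She cannot be infected afterwards, by Observation 2.2.

This contradiction shows that the new outlet stays healthy forever, even after the late switch has released its infection. ∎

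**Lemma A.9.** *Let $X^+$ and $X^-$ be disjoint closed subsets of $\Omega$. Suppose that $K\subset\Delta_{1/2}$, or that membership of both sets does not depend on the third coordinate. Then $(X^+,X^-)$ is separable.*

*Proof.* Separability passes to closed subsets. The case where one set is empty thus follows from Lemmas A.4 and A.8. By Lemmas A.7 and A.8, two separable pairs also yield the separable pair $(X_1^+\cap X_2^+,\ X_1^-\cup X_2^-)$.

The values of $\tau$ and $\rho$ determine $(a,\tau)$. Together with $\psi$, they determine the point of $\Omega$. Hence, by Lemmas A.4–A.6 and A.8, any $x\in X^+$ and $y\in X^-$ have closed neighbourhoods $V_{xy}$ and $V'_{xy}$ that form a separable pair.

For fixed $x$, finitely many sets $V'_{xy}$ cover $X^-$. The intersection $V_x$ of the corresponding sets $V_{xy}$ is a neighbourhood of $x$, and $(V_x,X^-)$ is separable. Finitely many sets $V_x$ cover $X^+$, and Lemma A.7 completes the proof. ∎

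## Appendix B. Proof of Theorem 3.1, Theorem 3.2 and Corollary 3.3

### B.1. Proof of Theorem 3.1 and Theorem 3.2

**Step 1: the graph.** Fix an integer $m>4/\varepsilon$. By (A.1), we can fix $\delta\in(0,\varepsilon/4)$ such that
$$\frac{(1-\delta)h-1}{2h+2}\ge\lambda\qquad\text{for all }h\ge w.\tag{B.1}$$
Choose $s$ so large that $m\sum_{h\ge w}2^he^{-s\delta h}\le\varepsilon/4$. For $k=1,\dots,m$, put
$$X_k^+=\{F\ge k/m\},\qquad X_k^-=\{F\le(k-1)/m\}.$$
Lemma A.9 gives a switch $M_k$ for this pair, with error $\varepsilon/(4m)$ and window starting at $s$. Let the switches share only agent 1.

Divide the remaining agents as equally as possible into $m$ groups. Arrange the $k$-th group as a chain with block sizes $w,w+1,w+2,\dots$, truncating the last block if necessary. Join its first block to the outlet of $M_k$.

The resulting graph is connected and is a host of each $M_k$. The degree of agent 1 does not depend on $n$. The blocks of the groups have size at most $w+\sqrt{2n}$, so the maximum degree is at most $3\sqrt n$ for large $n$.

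**Step 2: the spread within a group.** Call an agent *early* if she moves before time $s$. By the choice of $s$, with probability at least $1-\varepsilon/4$, at least a fraction $1-\delta$ of every untruncated block of every group is early. Assume this, and that every switch satisfies (S1)–(S3).

If $\omega\in X_k^-$, the $k$-th group stays healthy.

Suppose that $\omega\in X_k^+$. By (S1), the group has exposure 0 up to time $s$, so its early agents have action 1 then. We show, by induction along the chain, that in each untruncated block $B$ all early agents but at most one become infected.

Let the preceding block, or the outlet, have size $h$. Almost surely every agent moves infinitely often, so infected agents eventually have action 1. Members of $B$ have degree at most $2h+2$. By (B.1) and the induction hypothesis, or (S2) for the first block, their exposure is eventually at least $\lambda$.

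Let $t$ be the first epoch for which the exposure of $B$ in $\hat S_t$ exceeds $\tau$. A member of $B$ who moved in an earlier epoch chose action 1, because her own move does not change her exposure. Hence every early member of $B$, except possibly $v_t$, is infected in epoch $t$.

It follows that at least $(1-\delta)n/m-O(\sqrt n)$ agents of the group are infected.

**Step 3: counting.** There are $\lfloor mF(\omega)\rfloor$ indices $k$ with $\omega\in X_k^+$, and $\lceil mF(\omega)\rceil$ indices with $\omega\notin X_k^-$. So, with probability at least $1-\varepsilon/2$,
$$\left|\frac{|I(S_\infty)|}{n}-F(a,\tau,U)\right|\le\frac1m+\delta+O(n^{-1/2}),\tag{B.2}$$
uniformly on $K$. Finally, $|N_1|/n-U\to0$ in probability and $F$ is uniformly continuous. This proves both theorems. ∎

### B.2. Proof of Corollary 3.3

For (i), let $F(a,\tau,\cdot)$ be the left-continuous quantile function of $\nu_{a,\tau}$, set equal to 0 on $(-\infty,0]$. Put
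$$F_k(a,\tau,y)=k\int_{y-1/k}^{y}F(a,\tau,x)\,dx.$$
Weak convergence implies almost everywhere convergence of quantile functions, so each $F_k$ is continuous. By left-continuity, $F_k\to F$ pointwise. Moreover, $F(a,\tau,U)$ has law $\nu_{a,\tau}$.

For (ii), let $F$ be the indicator of $E$, and put $F_k=\max\{0,\,1-k\operatorname{dist}((a,\tau),E)\}$. Again each $F_k$ is continuous, and $F_k\to F$ pointwise.

In both cases, exhaust the triangle by increasing compact sets $K_k$. For $n_k\le n<n_{k+1}$, let $G_n$ be the graph built in §B.1 for $(K_k,F_k,1/k)$. If $n_k$ grows fast enough, then $d_1\le\log n$, and (B.2) shows that $|I(S_\infty)|/n-F(a,\tau,U)\to0$ in probability at every point of the triangle. ∎

## Appendix C. Proof of Theorem 3.4

In this appendix, put $\alpha=\min\{a,\tau\}$ and $\kappa=(1-\tau)/\tau<1$. Number the states $S_0,\hat S_0,S_1,\hat S_1,\dots$ as *stages* $0,1,2,\dots$. Write $x_j(s)$ for the action of $j$ at stage $s$, and $\mu_j$ for the stage produced by her first move.

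For $j\ne1$, let $\sigma_j$ be the first stage at which $r_j>\tau$, and call $j$ *alerted* if $\sigma_j<\infty$. If $j$ is infected at stage $s$, then $\sigma_j<s$. For alerted $j$, let $A_j$ and $H_j$ be evaluated at stage $\sigma_j$. Then
$$H_j<\kappa A_j,\qquad A_j\ge\alpha,\qquad A_j\ge\alpha\tau d_j.\tag{C.1}$$

**Step 1: a sum over paths.** A *lineage* of length $\ell\ge1$ is a walk $(j_0,\dots,j_\ell)$ with $j_0=1$ such that, for each $k\ge1$, the agent $j_k$ is alerted and $j_{k-1}$ is infected at stage $s_k:=\sigma_{j_k}$. We have $s_1<\dots<s_\ell$, so the walk is self-avoiding. Give it the weight
$$\operatorname{wt}=\prod_{k=1}^{\ell}\frac{x_{j_{k-1}}(s_k)}{A_{j_k}}.$$
By induction on $\sigma_j$, the lineages ending at an alerted agent $j$ have total weight 1. Let $\Sigma_\ell$ be the total weight of the lineages of length $\ell$. Then
$$|I(S_\infty)|\le1+\sum_{\ell\ge1}\Sigma_\ell,\qquad \Sigma_1\le d_1.\tag{C.2}$$

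For a self-avoiding walk, let $\Lambda$ be the length of the longest increasing subsequence of $(\mu_{j_1},\dots,\mu_{j_\ell})$. Fix $\delta\in(0,1)$ with $\kappa a^{-2\delta}<1$, and let $\ell\ge2$.

**Step 2: lineages with $\Lambda\le\delta\ell$.** Rearranging the factors gives
$$\operatorname{wt}=\frac{x_{j_0}(s_1)\,x_{j_1}(s_2)}{A_{j_\ell}\,x_{j_\ell}(s_{\ell-1})}\ \cdot\ \prod_{k=1}^{\ell-1}\frac{x_{j_{k+1}}(s_k)}{A_{j_k}}\ \cdot\ \prod_{k=2}^{\ell-1}\frac{x_{j_k}(s_{k+1})}{x_{j_k}(s_{k-1})}.$$
The first factor is at most $\alpha^{-2}$.

In the second factor, $j_{k+1}$ is a healthy neighbour of $j_k$ at stage $s_k$. Sum successively over $j_\ell,j_{\ell-1},\dots,j_1$ and use (C.1). The sum of this factor over all lineages of length $\ell$ is at most $d_1\kappa^{\ell-1}$.

In the third factor, $s_{k-1}<\sigma_{j_k}$. By Observation 2.1, the denominator $x_{j_k}(s_{k-1})$ equals 1 if $\mu_{j_k}\le s_{k-1}$, and equals $a$ otherwise. So the $k$-th ratio is at most $1/a$, and it exceeds 1 only if
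$$s_{k-1}<\mu_{j_k}\le s_{k+1}.$$
If this holds for both $k$ and $k'\ge k+2$, then $\mu_{j_k}<\mu_{j_{k'}}$. The indices of each parity for which it holds therefore give an increasing subsequence. Hence the third factor is at most $a^{-2\Lambda}$.

Altogether, these lineages have total weight at most
$$d_1\,\alpha^{-2}\kappa^{\ell-1}a^{-2\delta\ell}.\tag{C.3}$$

**Step 3: lineages with $\Lambda>\delta\ell$.** By (C.1), every lineage satisfies
$$\operatorname{wt}\le(\alpha\tau)^{-\ell}\prod_{k=1}^{\ell-1}\frac1{d_{j_k}}.$$
The right-hand side depends only on the walk. The product of the inverse degrees sums to $d_1$ over all walks of length $\ell$ from agent 1.

Along a fixed self-avoiding walk, the first moves occur in uniformly random order. With $h=\lceil\delta\ell\rceil$, this gives
$$\mathbb P(\Lambda>\delta\ell)\le\binom{\ell}{h}\frac1{h!}\le\frac{2^\ell}{h!}.$$
The expected total weight of these lineages is therefore at most
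$$d_1\Big(\frac{2}{\alpha\tau}\Big)^{\ell}\frac1{\lceil\delta\ell\rceil!}.\tag{C.4}$$

Both (C.3) and (C.4) are summable over $\ell$, and each sum is $d_1$ times a constant depending only on $a$ and $\tau$. Substituting into (C.2) proves the theorem. ∎
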